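\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sd}{\mathcal{S}_d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1 --}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Fitting an ellipsoid to log-concave random points:\\ sharp thresholds and the extremality of the simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a centered ellipsoid passes through $n$ independent samples of a centered log-concave distribution on $\R^d$, such as the uniform distribution on a convex body with barycenter $0$. We assume neither independent coordinates nor any symmetry. We prove that, as $d\to\infty$, every such distribution has a sharp SAT/UNSAT transition at $n\simeq\alpha d^2$, where $\alpha$ is given by a variational problem involving only the moments of order at most four. For rotationally-invariant vectors, Maillard and Kunisky predicted with the replica method a threshold $\alpha_c(\tau)$ that depends on the normalized variance $\tau$ of the squared norm, and they asked for which other distributions it holds. We answer this question for isotropic log-concave distributions. Their formula is always an asymptotic lower bound, we give a necessary and sufficient condition for equality, and we find all possible limits of the pair $(\tau,\alpha)$. Using the sharp thin-shell inequality of Chen and Klartag, we deduce that $(\alpha_c(4)-o(1))d^2\approx0.1887\,d^2$ uniform points in \emph{any} convex body lie, with high probability, on an ellipsoid centered at its barycenter. The simplex shows that this constant is optimal.
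\end{abstract}

\section{Introduction}

Let $x_1,x_2,\dots$ be independent samples of a probability distribution $\mu$ on $\R^d$. The first $n$ of them lie on a centered, possibly degenerate, ellipsoid exactly when the following semidefinite program has a solution:
\begin{equation}\label{eq:P}
(\mathrm P):\qquad x_i^\top Sx_i=d\quad(1\le i\le n),\qquad S\succeq0 .
\end{equation}
We then say that the instance is satisfiable (SAT), and otherwise that it is unsatisfiable (UNSAT). For Gaussian points, the conjecture that the transition occurs at $n\simeq d^2/4$ \cite{SCPW,SPW} was proved in 2026 \cite{MW,CPTX,KS}.

The constant $1/4$ is specific to the Gaussian law. For rotationally-invariant isotropic vectors, Maillard and Kunisky \cite[Claim 3]{MK} derived a non-rigorous prediction $\alpha_c(\tau)$ for the critical ratio $n/d^2$, in terms of $\tau=d^{-1}\Var|x|^2$ alone. They left open the treatment of vectors without rotational invariance, and asked for a characterization of the distributions that obey their formula.

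We solve both problems for log-concave distributions. The threshold is governed by the thickness of all the ellipsoidal shells on which $\mu$ concentrates. The replica formula is correct precisely when the spherical shell is the thinnest one, in a sense defined below, and otherwise the threshold is strictly larger. This comparison ties ellipsoid fitting to the thin-shell problem of convex geometry, and gives the optimal constant valid for all convex bodies.

\head{Notations}
$\Sd$ is the space of real symmetric $d\times d$ matrices and $\Sd^+$ is the positive semidefinite cone. We write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for Euclidean norms and inner products, which are the Frobenius ones for matrices, tensors and operators. We set $\tr=d^{-1}\Tr$ and $\|S\|_2^2=\tr S^2$. Functions of a symmetric matrix, such as $\min(D,M)$ for a number $M$, act on its eigenvalues. In particular $S=S_+-S_-$ with $S_\pm\succeq0$. Throughout, $W\in\Sd$ is a GOE matrix, with independent entries $W_{ij}\sim\mathcal N(0,(1+\delta_{ij})/d)$ for $i\le j$. The variable $\xi$ has the semicircular density $\frac1{2\pi}\sqrt{4-u^2}$ on $[-2,2]$. A distribution is \emph{log-concave} if it has a density $e^{-V}$ with $V:\R^d\to\R\cup\{\infty\}$ convex. It is \emph{isotropic} if $\E x=0$ and $\E xx^\top=I$.

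\subsection{General remarks}

\head{Isotropic position}
Applying an invertible linear map to all the points does not change the satisfiability of $(\mathrm P)$. Every centered log-concave distribution is a linear image of an isotropic one, so we state our results for isotropic $\mu$.

\head{Ellipsoidal shells}
For $x\sim\mu$ and $D\in\Sd$ we define
\begin{equation}
Q_\mu(D)=\frac1d\Var(x^\top Dx),\qquad \tau(\mu)=Q_\mu(I).
\end{equation}
When $D\succeq0$, the number $Q_\mu(D)$ measures the thickness of the shell of shape $D$ that carries $\mu$. The quadratic form $Q_\mu$ is positive definite, since $\mu$ has a density. It may however be badly conditioned: the Euclidean ball has $\tau=4/(d+4)$. We make no assumption on its smallest eigenvalue.

\subsection{Related literature}

\subsubsection{Ellipsoid fitting}

The problem comes from minimum trace factor analysis \cite{SCPW,SPW}, and \cite{PTVW} describes its other applications. For Gaussian points, satisfiability for $n\le d^2/C$ was shown in \cite{HKPX,TW,BMMP}. The transition at $d^2/4$ was proved for approximate fits in \cite{BM}, and for exact fits in several independent works, among them \cite{MW,CPTX,KS}.

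The closest work to ours is that of Koehler and Sohn \cite{KS}. They prove that the threshold is $\alpha_c(\kappa-1)$ when the coordinates are independent and subgaussian with a common fourth moment $\kappa>1$. They also compute the optimal squared fitting error for some dependent vectors whose fourth moments match those of this model. They ask how far \emph{exact} fitting extends beyond independent coordinates \cite[Remark 1.8]{KS}. Their class of distributions and ours are not nested. To our knowledge, even satisfiability for $n\le d^2/C$ was not known for a general convex body.

\subsubsection{Conic geometry and log-concave measures}

Gaussian linear constraints reduce a convex cone to $\{0\}$ when their number passes the statistical dimension of the cone \cite{Gordon,ALMT}. This was extended to matrices with independent entries in \cite{OT}, and \cite{ASH} studies dependent entries with separable penalties. These results do not cover our constraints, so Section~\ref{sec:red} proves the version that we need as a tool. It adds one constraint at a time, as in the cavity method \cite{Tal}; a one-at-a-time replacement is also used in \cite{KS}. Its main hypothesis is a concentration of quadratic forms, of the type used for the Marchenko--Pastur law in \cite{BZ}.

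We use three results about an isotropic log-concave vector $x\in\R^d$, $d\ge2$. Here $C$ is an absolute constant.
\begin{itemize}
\item[(L1)] (Klartag \cite{Kl}.) For locally Lipschitz $f$, $\Var f(x)\le C_P\,\E|\nabla f(x)|^2$ with $C_P\le C\log d$.
\item[(L2)] (Carbery and Wright \cite[Theorem 7]{CW}.) A polynomial $f$ of degree $k\le4$ satisfies $(\E|f(x)|^s)^{1/s}\le Cs^k\,\E|f(x)|$ for $s\ge1$. By Markov's inequality, $\PP(|f(x)|>eCs^k\,\E|f(x)|)\le e^{-s}$.
\item[(L3)] (Chen and Klartag \cite[Theorem 1.1 and Corollary 1.3]{CK}.) One has $\tau\le8$, with equality for independent centered exponential coordinates. If $x$ is uniform on a convex body, then $\tau\le4(d+1)^2/((d+3)(d+4))$, with equality for the regular simplex.
\end{itemize}
The boundedness of $\tau$ was first proved in \cite{KL}. Theorems~\ref{thm:main} and~\ref{thm:replica} do not use (L3).

\subsection{Summary of main results}

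\subsubsection{The SAT/UNSAT transition}

For $D\succeq0$ let
\begin{equation}\label{eq:R}
R(D)=\inf\big\{\E\|S-D-W\|_2^2\ :\ S=S(W)\succeq0,\ \E S=D\big\},
\end{equation}
where $S$ ranges over square-integrable functions of $W$. This quantity does not depend on $\mu$. It is the cost of making $D+W$ positive semidefinite without changing its mean. For $D\succ0$ the optimizer has the form $(B+W)_+$ with $B$ deterministic (Lemma~\ref{lem:R}). We define
\begin{equation}\label{eq:alpha}
\alpha(\mu)=\frac12-\frac12\inf_{D\succeq0}\Big\{\frac12Q_\mu(D)+R(D)\Big\}.
\end{equation}

\begin{theorem}[Sharp threshold]\label{thm:main}
There is an absolute constant $d_0$ such that, for every $d\ge d_0$ and every isotropic log-concave $\mu$ on $\R^d$, the following hold with probability at least $1-1/d$.
\begin{itemize}
\item[(i)] For all $n\le(\alpha(\mu)-d^{-1/21})d^2$, the problem $(\mathrm P)$ has a positive definite solution.
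\item[(ii)] For all $n\ge(\alpha(\mu)+d^{-1/21})d^2$, the problem $(\mathrm P)$ has no solution.
\end{itemize}
\end{theorem}

We have not optimized the exponent $1/21$.

\subsubsection{The domain of validity of the replica prediction}

The map $X\mapsto2\,\E(\xi+X)_-/\E(\xi+X)_+$ is a continuous decreasing bijection from $(-2,2]$ onto $[0,\infty)$. Let $X(\tau)$ be its inverse. The prediction of \cite[Claim 3]{MK} can be written as
\begin{equation}\label{eq:ac}
\alpha_c(\tau)=\frac12\,\E\big[\xi\,(\xi+X(\tau))_+\big]=\frac14+\frac1{12\pi}\int_0^{X(\tau)}(4-u^2)^{3/2}\,du .
\end{equation}
It is continuous and decreasing, with $\alpha_c(0)=1/2$ and $\alpha_c(2)=1/4$. To compare the spherical shell with the others, we set for $M\ge1$
\[
\tau_M(\mu)=\inf\big\{Q_\mu(D)\ :\ D\succeq0,\ \tr\min(D,M)\ge1\big\}.
\]
Taking $D=I$ shows that $\tau_M(\mu)\le\tau(\mu)$. The truncation at $M$ discards shells that involve only a vanishing fraction of the directions.

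\begin{theorem}[When the replica formula holds]\label{thm:replica}
Let $\mu_d$ be isotropic and log-concave on $\R^d$, with $\tau(\mu_d)\to\tau\in[0,\infty)$ along a sequence of dimensions $d\to\infty$.
\begin{itemize}
\item[(i)] $\liminf\alpha(\mu_d)\ge\alpha_c(\tau)$.
\item[(ii)] $\alpha(\mu_d)\to\alpha_c(\tau)$ if and only if $\tau_M(\mu_d)\to\tau$ for every fixed $M\ge1$.
\item[(iii)] The condition in (ii) holds if $\E[|x|^2xx^\top]$ is a multiple of $I$ for each $d$. This is the case if $\mu_d$ is invariant under a group of orthogonal maps acting irreducibly on $\R^d$.
\end{itemize}
\end{theorem}

Part (iii) gives the following thresholds. The values of $\tau$ come from (L3) and from Appendix~\ref{app:lp}, which treats all $\ell_p$ balls.
\begin{center}
\begin{tabular}{c|cccccc}
 & ball & cube & cross-polytope & Gaussian & simplex & exponential\\ \hline
$\lim\tau$ & $0$ & $4/5$ & $1$ & $2$ & $4$ & $8$\\
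$\lim\alpha$ & $1/2$ & $\approx0.3300$ & $\approx0.3113$ & $1/4$ & $\approx0.1887$ & $\approx0.1337$
\end{tabular}
\end{center}
The Gaussian and the cube are also covered by \cite{KS}.

\subsubsection{Extremal distributions and the phase diagram}

\begin{theorem}[Optimal universal constants]\label{thm:ext}
Fix $\eps>0$ and let $d\to\infty$.
\begin{itemize}
\item[(i)] If $n\le(\alpha_c(4)-\eps)d^2$, then $n$ independent uniform points of a convex body in $\R^d$ lie on a nondegenerate ellipsoid centered at its barycenter, with probability tending to $1$ uniformly over the body. If the body is a simplex and $n\ge(\alpha_c(4)+\eps)d^2$, this probability tends to $0$.
\item[(ii)] The same holds for log-concave distributions, with $\alpha_c(8)$ in place of $\alpha_c(4)$ and the product of $d$ exponential laws in place of the simplex.
\end{itemize}
\end{theorem}

Our last result shows that the lower bound of Theorem~\ref{thm:replica} is all that $\tau$ says about the threshold.

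\begin{theorem}[Phase diagram]\label{thm:phase}
The limits of $(\tau(\mu_d),\alpha(\mu_d))$ as $d\to\infty$, over sequences of isotropic log-concave distributions, form exactly the set
\[
\{(\tau,\alpha)\ :\ 0\le\tau\le8,\ \ \alpha_c(\tau)\le\alpha\le1/2\}.
\]
\end{theorem}

For instance, some log-concave distributions have the Gaussian value $\tau\to2$ and twice the Gaussian threshold.

\subsection{Organization of the paper}

Section~\ref{sec:red} shows that the transition occurs at the statistical dimension of a linear image of $\Sd^+$. Section~\ref{sec:var} evaluates this dimension, which proves Theorem~\ref{thm:main}. It then derives the other three theorems from eq.~\eqref{eq:alpha}. Section~\ref{sec:concl} lists some questions that remain open.

\section{Reduction to a statistical dimension}\label{sec:red}

\subsection{Cutting a cone with random hyperplanes}

Let $K\subseteq\R^N$ be a closed convex cone and let $\Pi_K$ be the metric projection onto it. We recall the following standard facts \cite{ALMT}. The map $\Pi_K$ is $1$-Lipschitz, the function $z\mapsto|\Pi_Kz|^2$ is convex with gradient $2\Pi_Kz$, and
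\begin{equation}\label{eq:proj}
|\Pi_Kz|=\max_{v\in K,\,|v|\le1}\ip zv,\qquad |z|^2=|\Pi_Kz|^2+\dist(z,K)^2 .
\end{equation}
The \emph{statistical dimension} of $K$ is $\delta(K)=\E|\Pi_Kg|^2\in[0,N]$, where $g$ is a standard Gaussian vector. By eq.~\eqref{eq:proj}, $\delta(K^j)\to\delta(K)$ if the cones $K^j$ decrease to $K$, or increase to a dense subset of $K$.

A $1$-Lipschitz function $F\ge0$ of $g$ has variance at most $1$, and each of $\PP(\pm(F-\E F)\ge u)$ is at most $e^{-u^2/2}$ \cite{BLM}. Hence
\begin{equation}\label{eq:gc}
\PP\big(|F-(\E F^2)^{1/2}|>3\sqrt s\big)\le2e^{-s}\qquad(s\ge1).
\end{equation}

Fix $L\ge1$ and put $\rho=LN^{1/4}\log N$. We consider a random vector $a\in\R^N$ such that $\E aa^\top=I$ and, for all $s\ge1$, all unit vectors $v$ and all orthogonal projections $P$,
\begin{align}
\PP\big(|\ip av|>Ls^2\big)&\le e^{-s},\label{eq:A1}\\
\PP\big(\big||Pa|-\sqrt{\rank P}\big|>\rho s^4\big)&\le e^{-s}.\label{eq:A2}
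\end{align}
Let $a_1,a_2,\dots$ be independent copies of $a$, and set
\[
K_n=K\cap a_1^\perp\cap\dots\cap a_n^\perp,\qquad T(K)=\min\{n\ge0:K_n=\{0\}\}.
\]

\begin{proposition}\label{prop:cone}
Under these assumptions, if $N\ge N_0(L)$, every closed convex cone $K\subseteq\R^N$ satisfies $|T(K)-\delta(K)|\le N^{40/41}$ with probability at least $1-N^{-4/5}$.
\end{proposition}

In the proof, $C$ denotes constants that depend only on $L$, and $N$ is large in terms of $L$. We set
\[
w=N^{19/20},\qquad \eps_N=N^{-1/40}\log^{18}N,\qquad \ell=40\log N .
\]

\subsection{Adding one constraint}

\begin{lemma}\label{lem:step}
If $\delta(K)\ge w$, then $\Delta=\delta(K)-\delta(K\cap a^\perp)$ satisfies $|\E\Delta-1|\le\eps_N$ and $\E\Delta^2\le C$.
\end{lemma}

\begin{proof}
A closed convex cone is a decreasing intersection of polyhedral cones, and $0\le\Delta\le N$. By dominated convergence we may therefore assume that $K$ is polyhedral. Write $\delta=\delta(K)$ and $\Pi=\Pi_K$. Take $g$ independent of $a$, and define
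\[
\varphi(t)=|\Pi(g+ta)|^2,\qquad Z=\ip a{\Pi g},\qquad Y=\varphi(0)-\inf_{t\in\R}\varphi(t).
\]
By eq.~\eqref{eq:proj} and the minimax theorem, $|\Pi_{K\cap a^\perp}g|^2=\inf_t\varphi(t)$. Thus $\Delta=\E[Y\mid a]$. Moreover $\E Z^2=\delta$, and $\E Z^8\le C\delta^4$ by eqs.~\eqref{eq:A1} and~\eqref{eq:gc}. It is then enough to prove
\begin{equation}\label{eq:goal}
\E(Y-Z^2/\delta)^2\le\eps_N^2 .
\end{equation}
We do so by showing that $\varphi$ is close to the parabola $\varphi(0)+2Zt+\delta t^2$.

\emph{Step 1: the curvature at $t=0$.} Let $K^\circ$ be the polar cone. The sets $\operatorname{relint}F+(K^\circ\cap F^\perp)$, indexed by the faces $F$ of $K$, partition $\R^N$. On the set indexed by $F$, the map $\Pi$ is the orthogonal projection onto the span of $F$. For $z$ in the interior of one of these sets, hence for almost every $z$, call this projection $J(z)$.

Conditionally on the face $F$ selected by $g$, the vector $\Pi g$ is a standard Gaussian vector of the span of $F$, conditioned to lie in a cone. So, given $V=\rank J(g)$, the variable $|\Pi g|^2$ is chi-squared with $V$ degrees of freedom. (This is the classical chi-bar-squared representation, see \cite{MT}.) We apply eq.~\eqref{eq:gc} to $|\Pi g|$, and also to a chi variable conditionally on $V$. This gives $\PP(|\sqrt V-\sqrt\delta|>6\sqrt s)\le4e^{-s}$. Together with eq.~\eqref{eq:A2} for $P=J(g)$, we get
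\begin{equation}\label{eq:curv}
\PP\big(\big||J(g)a|-\sqrt\delta\big|>7\rho s^4\big)\le5e^{-s}\qquad(s\ge1).
\end{equation}
We choose
\[
t_0=16L\ell^2/\sqrt\delta\le1,\qquad s=4Nt_0^2+2\ell\le C\ell^4N^{1/20},\qquad \eta=21\rho s^4/\sqrt\delta\le C\ell^{17}N^{-1/40}.
\]
In particular $\eta\le1/2$. Call a pair $(z,a)$ \emph{bad} if $J(z)$ is undefined or if $||J(z)a|^2-\delta|>\eta\delta$. By eq.~\eqref{eq:curv}, the pair $(g,a)$ is bad with probability at most $5e^{-s}$.

\emph{Step 2: the curvature along the segment.} Fix $a$ with $|a|^2\le4N$, and $t$ with $|t|\le t_0$. The density of $g+ta$ with respect to the law of $g$ has $L^2$ norm $e^{t^2|a|^2/2}\le e^{2Nt_0^2}$. By the Cauchy--Schwarz inequality in $g$, and then Jensen's inequality in $a$,
\[
\PP\big(|a|^2\le4N,\ (g+ta,a)\text{ is bad}\big)\le e^{2Nt_0^2}(5e^{-s})^{1/2}=\sqrt5\,N^{-40}.
\]
Let $\Lambda$ be the Lebesgue measure of the set of $t\in[-t_0,t_0]$ for which $(g+ta,a)$ is bad. By Fubini's theorem, $\E[\Lambda\mathbf 1\{|a|^2\le4N\}]\le5N^{-40}$. Define the event
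\[
\mathcal G=\{|a|^2\le4N,\ \ \Lambda\le N^{-2},\ \ |Z|\le\delta t_0/8\}.
\]
The last condition holds when $|\Pi g|\le2\sqrt\delta$ and $|Z|\le L\ell^2|\Pi g|$. Using eqs.~\eqref{eq:gc}--\eqref{eq:A2} with parameter $\ell$, and Markov's inequality for $\Lambda$, we find $\PP(\mathcal G^c)\le N^{-37}$.

\emph{Step 3: minimizing $\varphi$.} The derivative $\varphi'(t)=2\ip a{\Pi(g+ta)}$ is Lipschitz, and $0\le\varphi''\le2|a|^2$ almost everywhere. Where $J(g+ta)$ is defined, $\varphi''(t)=2|J(g+ta)a|^2$. On $\mathcal G$ we thus have $|\varphi''-2\delta|\le2\eta\delta$ on $[-t_0,t_0]$, except on a set of measure at most $N^{-2}$, where $|\varphi''-2\delta|\le8N$. Integrating twice,
\[
|\varphi(t)-\varphi(0)-2Zt-\delta t^2|\le\eta\delta t^2+8/N\qquad(|t|\le t_0).
\]
In particular $\varphi(\pm t_0)-\varphi(0)\ge\delta t_0^2/4-8/N>0$. By convexity, $\varphi$ attains its minimum in $[-t_0,t_0]$. The point $-Z/((1+\eta)\delta)$ also lies in this interval, so
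\[
\frac{Z^2}{(1+\eta)\delta}-\frac8N\le Y\le\frac{Z^2}{(1-\eta)\delta}+\frac8N\qquad\text{on }\mathcal G .
\]
The contribution of $\mathcal G$ to the left side of eq.~\eqref{eq:goal} is therefore at most $C(\eta^2+N^{-2})$. Since $0\le Y\le|g|^2$, the contribution of $\mathcal G^c$ is at most $CN^2\,\PP(\mathcal G^c)^{1/2}$ by Cauchy--Schwarz. This proves eq.~\eqref{eq:goal}.
\end{proof}

\subsection{The last constraints}

\begin{lemma}\label{lem:end}
If $\delta(K)\le w$ and $m=\lceil N^{39/40}\log N\rceil$, then $K_m=\{0\}$ with probability at least $1-N^{-2}$.
\end{lemma}

\begin{proof}
We may assume that $K\neq\{0\}$. Let $G$ be the matrix with rows $a_1,\dots,a_m$. By eq.~\eqref{eq:A1} and the Paley--Zygmund inequality, there is $c=c(L)>0$ such that $\PP(|\ip av|\ge1/2)\ge c$ for every unit vector $v$. Chernoff's bound then gives $\PP(|Gv|^2<cm/8)\le e^{-cm/8}$.

The matrix Chernoff bound \cite[Theorem 1.1]{Tropp} states that a sum $H$ of independent $N\times N$ positive semidefinite matrices, each of norm at most $b$, satisfies $\PP(\|H\|_{\rm op}\ge u)\le N(e\|\E H\|_{\rm op}/u)^{u/b}$. We apply it to the matrices $a_ia_i^\top\mathbf 1\{|a_i|^2\le4N\}$, for which $\|\E H\|_{\rm op}\le m\le N$, and remove the truncation using eq.~\eqref{eq:A2}. This gives $\|G\|_{\rm op}^2\le16N\log N$ with probability at least $1-2N^{-3}$.

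Let $\gamma^2=cm/(200N\log N)$. The set of unit vectors of $K$ has Gaussian width at most $\sqrt w$. By Sudakov's inequality \cite[Section 7.4]{Ver}, it contains a $\gamma$-net whose cardinality has logarithm at most $Cw/\gamma^2\le Cm/\log N\le cm/16$. With probability at least $1-e^{-cm/16}$, every point $v$ of the net satisfies $|Gv|^2\ge cm/8$. When both events hold, every unit vector $v\in K$ satisfies $|Gv|\ge\sqrt{cm/8}-4\gamma\sqrt{N\log N}>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cone}]
Let $\delta_j=\delta(K_j)$, let $\Delta_j=\delta_j-\delta_{j+1}$, and let $\theta$ be the first $j\ge0$ with $\delta_j<w$. By Lemma~\ref{lem:step}, the martingale
\[
M_j=\sum_{i<j\wedge\theta}\big(\Delta_i-\E[\Delta_i\mid a_1,\dots,a_i]\big)
\]
satisfies $\E M_{2N}^2\le CN$. By Doob's inequality, $\max_{j\le2N}|M_j|\le w$ with probability at least $1-CN^{-9/10}$. On this event, Lemma~\ref{lem:step} also gives
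\[
|\delta_{j\wedge\theta}-\delta_0+(j\wedge\theta)|\le2N\eps_N+w\qquad(j\le2N).
\]
Since $\delta_0\le N$ and $\delta_{2N}\ge0$, we must have $\theta\le2N$. Taking $j=\theta$ yields $|\theta-\delta_0|\le2N\eps_N+2w$.

For $j<\theta$ we have $K_j\ne\{0\}$, so $T(K)\ge\theta$. The vectors that come after the stopping time $\theta$ are independent of $K_\theta$. By Lemma~\ref{lem:end}, $T(K)\le\theta+m$ outside an event of probability at most $N^{-2}$. Finally, $2N\eps_N+2w+m\le N^{40/41}$ for large $N$.
\end{proof}

\subsection{Quadratic features of a log-concave vector}

Let $x\sim\mu$ be isotropic and log-concave. Put $b=(xx^\top-I)/\sqrt2\in\Sd$, and let $\Sigma$ be its covariance operator on $\Sd$. Then $\Sigma$ is positive definite, and $A=\Sigma^{1/2}$ satisfies
\begin{equation}\label{eq:AQ}
\|AD\|_2^2=\tfrac12Q_\mu(D).
\end{equation}
Here $AD$ denotes the image of $D$ under the operator $A$. For Gaussian $x$, this operator is the identity $\mathrm{Id}$. In general it is close to $\mathrm{Id}$ on all but a small fraction of the $d(d+1)/2$ dimensions. (For even distributions, a bound of this kind without the logarithm appears in \cite[Proposition 14.1]{BP}.)

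\begin{lemma}\label{lem:HS}
We have $h:=|A-\mathrm{Id}|^2\le9C_P^2\,d\le Cd\log^2d$.
\end{lemma}

\begin{proof}
Let $\kappa_{ijkl}=\E x_ix_jx_kx_l-\delta_{ij}\delta_{kl}-\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}$. Viewing $\kappa$ as an operator on $\Sd$, we have $\Sigma=\mathrm{Id}+\kappa/2$. Fix $i$. Let $T$ be the symmetric tensor $T_{jkl}=\kappa_{ijkl}$, with matrix slices $T_j$, and set
\[
f(x)=\sum_{j,k,l}T_{jkl}\,x_jx_kx_l-3\sum_jx_j\Tr T_j .
\]
Then $\E[x_if(x)]=|T|^2$, and $\partial_jf=3(x^\top T_jx-\Tr T_j)$ has mean zero. Using (L1) twice,
\[
\Var f\le9C_P\sum_j\Var(x^\top T_jx)\le36C_P^2|T|^2 .
\]
By Cauchy--Schwarz, $|T|^2\le6C_P|T|$. Summing $|T|^2\le36C_P^2$ over $i$ gives $|\kappa|^2\le36C_P^2d$. We conclude because $|\sqrt\lambda-1|\le|\lambda-1|$ for each eigenvalue $\lambda$ of $\Sigma$.
\end{proof}

\begin{lemma}\label{lem:feat}
Let $N=1+d(d+1)/2$. The vector $a=(1,A^{-1}b)\in\R\times\Sd\simeq\R^N$ satisfies $\E aa^\top=I$, as well as eqs.~\eqref{eq:A1} and~\eqref{eq:A2} with an absolute constant $L$.
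\end{lemma}

\begin{proof}
The first claim holds because $\E b=0$ and $b$ has covariance $A^2$. For a unit vector $v$, the variable $\ip av$ is a polynomial in $x$ of degree at most $2$, with $L^2$ norm $1$. So eq.~\eqref{eq:A1} follows from (L2).

Let $P$ have rank $r\ge1$. The function $F(x)=|P(1,b)|$ is locally Lipschitz with $|\nabla F|\le\sqrt2|x|$, so $\Var F\le2C_Pd$ by (L1). Also
\[
\E(|Pa|-F)^2\le\E|A^{-1}b-b|^2=h .
\]
Hence $\Var|Pa|\le Cd\log^2d$. Since $\E|Pa|^2=r$, we have $\E(|Pa|-\sqrt r)^2\le2\Var|Pa|$. By Cauchy--Schwarz, the polynomial $f=|Pa|^2-r$, of degree at most $4$, then satisfies $\E|f|\le C\sqrt{rd}\log d$. As $||Pa|-\sqrt r|\le|f|/\sqrt r$, eq.~\eqref{eq:A2} follows from (L2).
\end{proof}

\subsection{Final result}

\begin{proposition}\label{prop:red}
Let $\mu$ be isotropic and log-concave, let $d$ exceed an absolute constant, and put $\delta_\mu=\delta(A\Sd^+)$. With probability at least $1-1/d$, the problem $(\mathrm P)$ has a positive definite solution for all $n<\delta_\mu-N^{40/41}$, and has no solution for all $n\ge\delta_\mu+1+N^{40/41}$.
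\end{proposition}

\begin{proof}
For $\eta\in[0,1)$, let $\mathcal C_\eta=\{S\succeq0:S\succeq\eta(\tr S)I\}$ and $K^\eta=\R\times A\mathcal C_\eta$. Then $\delta(K^0)=\delta_\mu+1$. With $a$ as in Lemma~\ref{lem:feat},
\[
\ip a{(u,AS)}=u+(x^\top Sx-\Tr S)/\sqrt2 .
\]
So, for $n\ge1$, we have $n<T(K^\eta)$ if and only if some nonzero $S\in\mathcal C_\eta$ makes $x_i^\top Sx_i$ constant over $i\le n$. A solution of $(\mathrm P)$ thus forces $n<T(K^0)$. Conversely, if $\eta>0$, such an $S$ is positive definite, and almost surely a multiple of it solves $(\mathrm P)$.

As $\eta\downarrow0$, the cones $K^\eta$ increase to a dense subset of $K^0$. We fix $\eta>0$, depending on $\mu$, with $\delta(K^\eta)\ge\delta_\mu$. It remains to apply Proposition~\ref{prop:cone} to $K^\eta$ and to $K^0$, and to note that $2N^{-4/5}\le1/d$.
\end{proof}

\section{The variational formula and consequences}\label{sec:var}

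In this section, distances in $\Sd$ are measured in the norm $\|\cdot\|_2$. For this Euclidean structure, $W$ is a Gaussian vector with covariance $\sigma^2\,\mathrm{Id}$, where $\sigma^2=2/d^2$, and $\E\|W\|_2^2=1+1/d$. We write
\[
\Phi(\mu)=\inf_{D\succeq0}\big\{\tfrac12Q_\mu(D)+R(D)\big\}=1-2\alpha(\mu).
\]

\subsection{The cost of positivity}

\begin{lemma}\label{lem:R}
We have $0\le R\le2$, and $R(D')\le R(D)$ whenever $D'\succeq D\succeq0$. If $B\in\Sd$ and $D=\E(B+W)_+$, then $S=(B+W)_+$ is optimal in eq.~\eqref{eq:R}, and
\[
R(D)=\E\big\|(B+W)_--\E(B+W)_-\big\|_2^2 .
\]
Every $D\succ0$ has this form.
\end{lemma}

\begin{proof}
The choice $S=D$ gives $R\le2$. Replacing $S$ by $S+D'-D$ gives the monotonicity.

The matrix $S_B=(B+W)_+$ is the projection of $B+W$ onto $\Sd^+$. So any admissible $S$ satisfies $\E\|S-B-W\|_2^2\ge\E\|S_B-B-W\|_2^2$. Both matrices inside the norms have mean $D-B$. Subtracting $\|D-B\|_2^2$ from both sides shows that $S_B$ is optimal. The formula follows from $S_B-B-W=(B+W)_-$.

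Finally, let $D\succ0$. By Jensen's inequality,
\[
\tfrac12\E\|(B+W)_+\|_2^2-\tr(DB)\ge\tfrac12\|B_+\|_2^2-\tr(DB_+)+\tr(DB_-),
\]
which tends to infinity with $\|B\|_2$. The left side therefore has a minimizer $B$, at which its gradient $\E(B+W)_+-D$ vanishes.
\end{proof}

\subsection{The SAT/UNSAT transition: proof of Theorem~\ref{thm:main}}

Let $\mathcal E=\E\dist(W,A\Sd^+)^2\in[0,2]$. By eq.~\eqref{eq:proj}, $\delta_\mu/d^2=\frac12(1+1/d-\mathcal E)$. We will show that, uniformly in $\mu$,
\begin{equation}\label{eq:EPhi}
|\mathcal E-\Phi(\mu)|\le Cd^{-1/5}.
\end{equation}
Theorem~\ref{thm:main} then follows from Proposition~\ref{prop:red}, because $N^{40/41}+d^{9/5}=o(d^{2-1/21})$.

\head{Upper bound on $\mathcal E$}
Since $R$ is monotone and $Q_\mu$ is continuous, the infimum defining $\Phi$ may be restricted to $D\succ0$. For such a $D$, take $S=(B+W)_+$ from Lemma~\ref{lem:R}. It is a $1$-Lipschitz function of $W$, so each of its coordinates in an orthonormal basis has variance at most $\sigma^2$. Using an eigenbasis of $A$, we get $\E\|(A-\mathrm{Id})(S-D)\|_2^2\le\sigma^2h$. Therefore, by eq.~\eqref{eq:AQ},
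\[
\mathcal E\le\E\|W-AS\|_2^2=\|AD\|_2^2+\E\|W-A(S-D)\|_2^2\le\tfrac12Q_\mu(D)+\big(\sqrt{R(D)}+\sigma\sqrt h\big)^2 .
\]
By Lemma~\ref{lem:HS} and $R\le2$, this gives $\mathcal E\le\Phi(\mu)+Cd^{-1/2}\log d$.

\head{Lower bound on $\mathcal E$}
This argument cannot simply be reversed, as $A^{-1}$ may be very large in some directions. We use a volume argument to freeze the optimizer in those directions.

Let $\eta=d^{-1/4}$. Let $P$ be the orthogonal projection onto the span of the eigenvectors of $A$ with eigenvalue outside $[1-\eta,1+\eta]$. By Lemma~\ref{lem:HS}, its rank satisfies $r\le h/\eta^2\le Cd^{3/2}\log^2d$. Define
\[
\mathcal K=\{U\in A\Sd^+:\|U\|_2\le2\},\qquad \Omega=P\mathcal K,\qquad \mathcal K_v=\{U\in\mathcal K:PU=v\}\quad(v\in\Omega),
\]
and let $F_v=\dist(W,\mathcal K_v)$. The set $\Omega$ is a convex body in the range of $P$ (a point if $r=0$).

By Gaussian concentration, for large $d$, with probability at least $1/2$ we have both $\|W\|_2\le2$ and $\dist(W,A\Sd^+)\le\sqrt{\mathcal E}+\eta$. On this event, the projection $U^*$ of $W$ onto $A\Sd^+$ belongs to $\mathcal K$. The set $(1-\eta)U^*+\eta\mathcal K$ is then contained in $\mathcal K$ and lies within distance $4\eta$ of $U^*$. So $F_v\le\sqrt{\mathcal E}+5\eta$ for every $v\in(1-\eta)PU^*+\eta\Omega$. This set occupies a fraction $\eta^r$ of the volume of $\Omega$. By Fubini's theorem, there is a \emph{deterministic} $v\in\Omega$ with
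\[
\PP\big(F_v\le\sqrt{\mathcal E}+5\eta\big)\ge\eta^r/2 .
\]
Since $F_v$ is a $1$-Lipschitz function of $W$, Gaussian concentration now implies
\begin{equation}\label{eq:Fv}
(\E F_v^2)^{1/2}\le\sqrt{\mathcal E}+5\eta+\sigma\sqrt{2\log(2\eta^{-r})}+\sigma\le\sqrt{\mathcal E}+Cd^{-1/4}\log^{3/2}d .
\end{equation}

Let $U$ be the projection of $W$ onto $\mathcal K_v$. Put $S=A^{-1}U\succeq0$ and $D=\E S$. The fluctuation $\widetilde U=U-\E U$ satisfies $P\widetilde U=0$ and $\|\widetilde U\|_2\le4$. On the kernel of $P$, the operator $A^{-1}-\mathrm{Id}$ has norm at most $2\eta$. So $S-D=A^{-1}\widetilde U$ is within distance $8\eta$ of $\widetilde U$, and
\[
\E F_v^2=\|AD\|_2^2+\E\|W-\widetilde U\|_2^2\ge\tfrac12Q_\mu(D)+\big(\sqrt{R(D)}-8\eta\big)_+^2\ge\Phi(\mu)-C\eta .
\]
Together with eq.~\eqref{eq:Fv}, this proves eq.~\eqref{eq:EPhi}, and hence Theorem~\ref{thm:main}.\qed

\subsection{Comparison with the replica formula: proof of Theorem~\ref{thm:replica}}\label{sec:scalar}

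We write $Q=Q_{\mu_d}$ and $X=X(\tau)$, and we set
\[
p=\E(\xi+X)_+>0,\qquad q=\E(\xi+X)_-,\qquad v=\Var(\xi+X)_-,\qquad \beta=1-2\alpha_c(\tau).
\]
Then $p-q=X$ and $q=\tau p/2$. Since $\E[\xi(\xi+X)]=1$, eq.~\eqref{eq:ac} gives
\begin{equation}\label{eq:beta}
\beta=-\E[\xi(\xi+X)_-]=v+q^2+Xq=v+\tau p^2/2 .
\end{equation}
We use Wigner's theorem \cite{AGZ} in the form $\E\tr f(W)\to\E f(\xi)$, for continuous $f$ of at most quadratic growth. By rotational invariance, $\E f(W)$ is a multiple of $I$.

\head{Proof of (i)}
Take $B=XI$ in Lemma~\ref{lem:R}. Then $\E(W+XI)_+=p_dI$, where
\begin{equation}\label{eq:scalar}
p_d\to p,\qquad R(p_dI)\to v .
\end{equation}
Hence $\Phi(\mu_d)\le\frac12p_d^2\,\tau(\mu_d)+R(p_dI)\to\beta$.

\head{Proof of (ii), sufficiency}
If $\tau=0$, both statements in (ii) hold, by (i), $\alpha\le1/2$ and $0\le\tau_M(\mu_d)\le\tau(\mu_d)$. So assume that $\tau>0$, and that $\tau_M(\mu_d)\to\tau$ for every $M$.

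Fix $M\ge1$. Given $D\succeq0$, put $t=\tr\min(D,M)\in[0,M]$. The terms $o(1)$ below are uniform in $D$. If $t\ge1/M$, then $D/t$ is admissible in the definition of $\tau_{M^2}$, so $Q(D)\ge t^2\tau_{M^2}(\mu_d)$. Using $Q\ge0$ when $t<1/M$, we get in both cases
\begin{equation}\label{eq:Qlow}
Q(D)\ge\tau t^2-\tau/M^2-o(1).
\end{equation}

Next, let $S$ be admissible in eq.~\eqref{eq:R}, and let $Y\succeq0$ be a square-integrable function of $W$. We expand the inequality $\E\|(S-D-W)-(Y-\E Y)\|_2^2\ge0$ and use $\tr(SY)\ge0$. This gives
\begin{equation}\label{eq:dual}
R(D)\ge-2\,\E\tr(WY)-2\tr(D\,\E Y)-\E\|Y-\E Y\|_2^2 .
\end{equation}
Choose $Y=P(W+XI)_-P$, where $P$ is now the spectral projection of $D$ on $[0,M]$. Then $\tr(DP)\le t$ and $\tr(I-P)\le t/M$. The last two terms of eq.~\eqref{eq:dual} are controlled by $\tr(D\,\E Y)\le qt+o(1)$ and $\E\|Y-\E Y\|_2^2\le v+o(1)$. For the first term, note that $\E\|W-PWP\|_2^2\le2\,\E\|(I-P)W\|_2^2\le4t/M$. By Cauchy--Schwarz and eq.~\eqref{eq:beta},
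\[
-\E\tr(WY)=-\E\tr\big(PWP\,(W+XI)_-\big)\ge\beta-C\sqrt{t/M}-o(1).
\]
We insert these bounds in eq.~\eqref{eq:dual} and combine with eq.~\eqref{eq:Qlow}. Since $2\beta-v=\beta+\tau p^2/2$ and $2q=\tau p$, we obtain
\[
\tfrac12Q(D)+R(D)\ge\beta+\frac\tau2(t-p)^2-C\sqrt{t/M}-\frac{\tau}{2M^2}-o(1).
\]
We take the infimum over $t\ge0$, let $d\to\infty$, and then let $M\to\infty$. As $\tau>0$, this gives $\liminf\Phi(\mu_d)\ge\beta$. With (i), we conclude that $\alpha(\mu_d)\to\alpha_c(\tau)$.

\head{Proof of (ii), necessity}
We first show that $R$ does not increase to first order at $p_dI$ in traceless directions. Precisely, if $\tr H=0$ and $\|H\|_{\rm op}\le1$, then
\begin{equation}\label{eq:flat}
R(p_d(I+H))\le R(p_dI)+C\|H\|_{\rm op}^2 .
\end{equation}
By rotational invariance we may assume that $G=(I+H)^{1/2}$ is diagonal, with entries $\gamma_i$. Then $\sum_i\gamma_i^2=d$, and $|\gamma_i-1|$ and $|\gamma_i\gamma_j-1|$ are at most $\|H\|_{\rm op}$. Let $Z=(W+XI)_+-p_dI$. The matrix $G(W+XI)_+G$ is positive semidefinite with mean $p_d(I+H)$, so
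\[
R(p_d(I+H))\le\E\|GZG-W\|_2^2=R(p_dI)+\frac2d\sum_{i,j}(\gamma_i\gamma_j-1)c_{ij}+\E\|GZG-Z\|_2^2,
\]
where $c_{ij}=\E[Z_{ij}(Z-W)_{ij}]$. The last term is at most $C\|H\|_{\rm op}^2$. By permutation invariance the $c_{ii}$ are all equal, so the diagonal part of the sum vanishes. The off-diagonal $c_{ij}$ are also all equal, and by Cauchy--Schwarz their absolute value is at most $C/d$. Finally, $\sum_i\gamma_i=d-\frac12\sum_i(\gamma_i-1)^2$, so
\[
\Big|\sum_{i\ne j}(\gamma_i\gamma_j-1)\Big|=d^2-\Big(\sum_i\gamma_i\Big)^2\le d^2\|H\|_{\rm op}^2 .
\]
This proves eq.~\eqref{eq:flat}.

Suppose now that $\tau_M(\mu_d)\not\to\tau$ for some $M$. Then there is $c>0$ such that, along a subsequence, some $D\succeq0$ satisfies $\tr\min(D,M)\ge1$ and $Q(D)\le\tau-c$. The matrix
\[
H=\frac{\min(D,M)}{\tr\min(D,M)}-I
\]
has trace zero and operator norm at most $M$, and $I+H\preceq D$. For $0<\eps\le1/M$, put $D_\eps=p_d((1-\eps)I+\eps D)$. Since $D_\eps\succeq p_d(I+\eps H)$, monotonicity and eq.~\eqref{eq:flat} give $R(D_\eps)\le v+C\eps^2M^2+o(1)$. By convexity of $Q$, we have $Q(D_\eps)\le p^2(\tau-\eps c)+o(1)$. Hence
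\[
\Phi(\mu_d)\le\beta-\tfrac12p^2c\,\eps+C\eps^2M^2+o(1)
\]
along the subsequence. For a small fixed $\eps$, this shows that $\alpha(\mu_d)\not\to\alpha_c(\tau)$.

\head{Proof of (iii)}
If $\E[|x|^2xx^\top]$ is a multiple of $I$, then $\Cov(x^\top Dx,|x|^2)=\tau(\mu_d)\Tr D$ for all $D$. By Cauchy--Schwarz, $Q(D)\ge\tau(\mu_d)(\tr D)^2$, so $\tau_M(\mu_d)=\tau(\mu_d)$ for all $M$. The eigenspaces of $\E[|x|^2xx^\top]$ are invariant under every orthogonal symmetry of $\mu_d$, which gives the last claim.\qed

\subsection{Extremal distributions: proof of Theorem~\ref{thm:ext}}

After an affine map, we may assume that the distribution $\mu$ is isotropic. By (L3), $\tau(\mu)\le\bar\tau$, where $\bar\tau=4$ in case (i) and $\bar\tau=8$ in case (ii). Let $p_d$ be as in eq.~\eqref{eq:scalar} for $\tau=\bar\tau$. Then
\[
\Phi(\mu)\le\tfrac12\bar\tau p_d^2+R(p_dI)=1-2\alpha_c(\bar\tau)+o(1),
\]
with an error that does not depend on $\mu$. Theorem~\ref{thm:main}(i) gives the existence of the ellipsoid.

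The regular simplex has an irreducible symmetry group, and $\tau\to4$. For independent centered exponential coordinates, $\tau=8$ and $\E[|x|^2xx^\top]=(d+8)I$. In both cases $\alpha\to\alpha_c(\bar\tau)$ by Theorem~\ref{thm:replica}, and Theorem~\ref{thm:main}(ii) shows that the constant is optimal.\qed

\subsection{The phase diagram: proof of Theorem~\ref{thm:phase}}

Every limit lies in the stated set, by (L3), Theorem~\ref{thm:replica}(i) and $\alpha\le1/2$. The ball gives the point $(0,1/2)$. For $\tau\in(0,8]$, we start from a product distribution and append $o(d)$ coordinates that create a very thin ellipsoidal shell.

\head{The construction}
Choose $k\ge1$ and an isotropic log-concave law $\nu$ on $\R^k$ such that $\zeta\sim\nu$ satisfies
\begin{equation}\label{eq:nu}
\E[(|\zeta|^2-k)\zeta\zeta^\top]=\tau I_k .
\end{equation}
For $\tau\in(2,8]$, take $k=1$ and a standardized Gamma law of shape $6/(\tau-2)\ge1$. For $\tau\in(0,2]$, take $k$ with $4/(k+4)<\tau$, and a rescaling of the density proportional to $e^{-|\zeta|^b}$. Its parameter moves continuously from $2$ to $4/(k+4)$ as $b$ goes from $2$ to $\infty$, so some $b$ works.

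Write $d=jk+m$ with $m\sim d^{9/10}$, and let $\eta\in[0,d^{-1/4}]$. Let $\pi$ be the law of $z=(z_1,\dots,z_j)\in\R^{jk}$ with independent blocks of law proportional to $e^{-\eta|\zeta|^2/2}\nu(d\zeta)$. For $y\in\R^m$, put
\[
\Xi=\eta\,(|z|^2-\E_\pi|z|^2),\qquad U=|y|^2-m+\Xi .
\]
We give $(y,z)$ the law proportional to $\mathbf 1\{U\le0\}\,dy\,\nu^{\otimes j}(dz)$. It is log-concave, because the set $\{U\le0\}$ is convex. Given $z$, the vector $y$ is rotationally invariant. So an isotropic image of $(y,z)$ is
\[
x=\big(y/\sigma_y,\ \Gamma^{-1/2}(z-\bar z)\big),\qquad \sigma_y^2=\E|y|^2/m,\quad \bar z=\E z,\quad \Gamma=\Cov z .
\]
We call its law $\mu^\eta$.

\head{The value of $\tau$}
The estimates in this paragraph are uniform in $\eta$. The law of $(y,z)$ is proportional to $e^{U/2}\mathbf 1\{U\le0\}\,e^{-|y|^2/2}dy\,\pi(dz)$. Let $\lambda(du)=\frac12e^{u/2}\mathbf 1\{u\le0\}du$, and let $f_m$ be the chi-squared density with $m$ degrees of freedom. Then $(z,U)$ has a density with respect to $\pi\otimes\lambda$, proportional to $f_m(m+u-\Xi)$.

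Under $\pi\otimes\lambda$, the variable $u-\Xi$ has $L^2$ norm $O(d^{1/4})=o(\sqrt m)$. Also $f_m(m+o(\sqrt m))/\max f_m\to1$. Hence the density of $(z,U)$ is at most $2$ for large $d$, and it tends to $1$ in $L^2(\pi\otimes\lambda)$. By Cauchy--Schwarz, a variable with bounded fourth moment under $\pi\otimes\lambda$ keeps its first two moments up to $o(1)$.

We apply this to $U$, to $(|z|^2-\E_\pi|z|^2)/\sqrt d$, and to $\ip\theta{z-\E_\pi z}$ for unit vectors $\theta$. Since $\eta\to0$, the moments of each block under $\pi$ converge to those of $\nu$. We obtain
\[
\E U^2=O(1),\qquad \Var|z|^2=(\tau+o(1))d,\qquad \|\Gamma-I\|_{\rm op}=o(1),\qquad |\bar z|^2=o(d).
\]
From $|y|^2=m+U-\Xi$ we also get $\sigma_y\to1$ and $\Var|y|^2=O(\sqrt d)$. The quadratic polynomial $(z-\bar z)^\top\Gamma^{-1}(z-\bar z)-|z|^2$ has variance $o(d)$ under $\pi$, because the Poincar\'e constant of this product measure is bounded, by (L1) and tensorization. Its variance under our law is at most twice as large. Altogether, $\tau(\mu^\eta)\to\tau$.

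\head{The endpoint $\eta=0$}
Here $y$ and $z$ are independent, and $z\sim\nu^{\otimes j}$. Let $D_z$ be the block of $D$ indexed by the coordinates of $z$. By eq.~\eqref{eq:nu}, $\Cov(x^\top Dx,|z|^2)=\tau\Tr D_z$, and Cauchy--Schwarz gives $Q_{\mu^0}(D)\ge\tau(\Tr D_z/d)^2$. If $D\succeq0$ and $\tr\min(D,M)\ge1$, then $\Tr D_z\ge d-Mm$. Thus $\tau_M(\mu^0)\to\tau$ for every $M$, and $\alpha(\mu^0)\to\alpha_c(\tau)$ by Theorem~\ref{thm:replica}(ii).

\head{The endpoint $\eta=d^{-1/4}$}
Define $D$ by $x^\top Dx=\eta^{-1}|y|^2+|z-\bar z|^2$. Then $D\succeq(1-o(1))I$. Up to an additive constant, this quadratic form equals $U/\eta-2\ip{\bar z}z$, so $Q_{\mu^\eta}(D)\to0$. For $X=2$, eq.~\eqref{eq:scalar} reads $p_d\to2$ and $R(p_dI)\to0$. By monotonicity, $R(3D)\to0$. Therefore $\alpha(\mu^\eta)\to1/2$.

\head{Intermediate values}
For fixed $d$, the positive definite form $Q_{\mu^\eta}$ is continuous in $\eta$, by dominated convergence. If $(1-\eps)Q_\mu\le Q_{\mu'}\le(1+\eps)Q_\mu$, the same inequalities hold for $\Phi$. So $\alpha(\mu^\eta)$ is continuous in $\eta$, and it takes any given value in $(\alpha_c(\tau),1/2)$ once $d$ is large.\qed

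\section{Concluding remarks}\label{sec:concl}

\subsection{The shape of the fits}

Our results locate the transition, but they do not describe the solutions. The optimizer in Lemma~\ref{lem:R} suggests that, near the threshold, the spectrum of a fit is close to that of a multiple of $(B+W)_+$. This is the positive part of a free convolution with the semicircle law. For scalar $B$ it is the truncated semicircle predicted in \cite{MK}. We have not proved this.

\subsection{Beyond log-concavity}

The proof of Theorem~\ref{thm:main} uses log-concavity only through (L1), (L2) and the existence of a density. The question of \cite{MK} also concerns other distributions, such as discrete ones with dependent coordinates. For these, $\Sigma$ may be singular or far from the identity on a positive fraction of $\Sd$, and our results do not apply.

\appendix
\section{Derivation of $\tau$ for $\ell_p$ balls}\label{app:lp}

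The cube has independent coordinates, with fourth moment $9/5$ in isotropic position, so $\tau=4/5$.

For $1\le p<\infty$, let $y$ be uniform on the unit ball of $\ell_p^d$, and let $G$ be an independent Gamma variable of shape $d/p+1$. Since $e^{-\|z\|_p^p}=\int_0^\infty\mathbf 1\{\|z\|_p^p\le u\}e^{-u}du$, the vector $z=G^{1/p}y$ has independent coordinates with density proportional to $e^{-|t|^p}$. Their kurtosis is $\kappa_p=\Gamma(1/p)\Gamma(5/p)/\Gamma(3/p)^2$. A multiple of $y$ is isotropic, so its parameter $\tau$ satisfies
\[
1+\frac\tau d=\frac{\E|y|^4}{(\E|y|^2)^2}=\frac{\E|z|^4}{(\E|z|^2)^2}\cdot\frac{(\E G^{2/p})^2}{\E G^{4/p}}=\Big(1+\frac{\kappa_p-1}d\Big)\Big(1-\frac4{pd}+O(d^{-2})\Big).
\]
Thus $\tau\to\kappa_p-1-4/p$, which equals $1$ for $p=1$ and $0$ for $p=2$. Signed permutations act irreducibly on $\R^d$. By Theorems~\ref{thm:main} and~\ref{thm:replica}, the limiting threshold of the $\ell_p$ ball is $\alpha_c(\kappa_p-1-4/p)$.

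\end{document}
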